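\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\OPT}{OPT}

\title{Online Timely Bin Packing with Storage Limits and Costs:\\
Tight Bounds for Ordered Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online \TBP{}, an item may wait until its deadline, and a bin leaves as soon as it is packed. Waiting is free and unlimited in the original model. Chiang, Hon, Huang, and Yang asked what happens when storage is bounded or has a cost. We treat both variants in one model: every item has a footprint, and storage is charged at a rate given by a nondecreasing, possibly infinite, function of the total footprint waiting. We study \emph{ordered} inputs, in which an item with an earlier deadline never has a smaller footprint per unit size. These include storage measured by volume with arbitrary deadlines, and arbitrary footprints with a common deadline.

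On ordered inputs, we show that the optimal deterministic competitive ratio over all cost functions is exactly $(3+\sqrt5)/2\approx2.618$. A simple algorithm attains this ratio for every cost function, and no deterministic algorithm does better when overflow is charged a flat rent. For linear holding costs, we prove a deterministic lower bound of $2.3247$. Under a hard limit with no other storage cost, the algorithm is $2$-competitive. This is optimal for deterministic algorithms for every volume limit $0<B\le1/2$, and for randomized algorithms as $B\to0$. If only the online algorithm has a volume limit, then as the limit grows, the optimal deterministic ratio tends to about $2.691$ with free storage and to about $3.155$ with a flat rent.
\end{abstract}

\section{Introduction}

A classical online bin packing algorithm must place each item the moment it appears. Online \TBP{}, due to Khattar~\cite{khattar}, lets an item wait until its deadline. In exchange, a bin must be filled in a single step and is never seen again. One may picture a warehouse that collects freight and sends it out in as few trucks as possible.

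The known $2$-competitive algorithms~\cite{aminian,chhy} keep items waiting until some deadline forces a truck to leave. The amount stored can therefore grow without bound. A real warehouse has limited room, and the goods in it tie up money. Chiang, Hon, Huang, and Yang~\cite{chhy} close their paper by proposing the study of bounded storage and of holding costs.

Once waiting has a price, an online algorithm faces two difficulties. It must decide \emph{when} to send a truck, which is a rent-or-buy problem. It must also decide \emph{what} to load, although items cannot be split. For a broad class of inputs, we determine exactly how much these two difficulties cost together.

\subsection{Problem Definition}

The input $I$ is a finite sequence of items. An item $p$ has an arrival time $a_p$, a deadline $d_p\ge a_p$, a size $s_p\in(0,1]$, and a \emph{footprint} $f_p\ge0$, all revealed at time $a_p$. The size is what the item takes up in a truck. The footprint is what it counts for in the warehouse, such as floor space or monetary value.

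A bin packed at time $t$ holds items of total size at most $1$, each with $a_p\le t\le d_p$. Every item must be packed exactly once, and it is \emph{pending} between its arrival and its packing. At each time, arrivals come before packing decisions. We also call the total size of a set of items its \emph{volume}.

Storage is priced by a known nondecreasing function $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$. Let $F(t)$ be the total footprint still pending after the bins of time $t$ have been packed. The cost of a solution is
\[
(\text{number of bins})+\int h(F(t))\,dt .
\]
We use the following special cases.
\begin{itemize}
\item \emph{Free storage:} $h=0$. This is the original problem.
\item \emph{A hard limit $B$:} $h(F)=0$ for $F\le B$, and $h(F)=\infty$ otherwise. If $f_p=s_p$ for all items, we call $B$ a \emph{volume limit}.
\item \emph{A flat rent:} $h(F)=0$ for $F\le1$, and $h(F)=1$ otherwise. An overflow facility is rented whenever the warehouse is too small.
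\item \emph{Linear holding costs:} $h(F)=F$. Item $p$ costs $f_p$ per unit of waiting time.
\end{itemize}

The \emph{density} of $p$ is $f_p/s_p$. An input is \emph{ordered} if $d_p<d_q$ always implies $f_p/s_p\ge f_q/s_q$. Every input with footprints proportional to sizes is ordered, whatever its deadlines. So is every input with a common deadline, whatever its footprints.

We write $\A(I)$ for the cost of an algorithm $\A$ and $\OPT(I)$ for the optimal offline cost. The algorithm is \emph{$c$-competitive} on a class of inputs if $\A(I)\le c\,\OPT(I)$ throughout that class. For randomized algorithms, we take the expected cost against an oblivious adversary. Except in Section~\ref{sec:private}, the online and offline solutions obey the same storage rules.

\subsection{Prior Work}

For free storage, Aminian~\cite{aminian} proved a deterministic lower bound of $1.5$ and gave the $2$-competitive algorithm Discrete-Greedy. It simulates an earliest-deadline-first packing in which items may be split, and it replaces each fractional bin by at most two real bins. Chiang et al.~\cite{chhy} obtained the same ratio without a simulation, using the following rule.

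\begin{quote}
\textbf{\emph{Thrifty-Greedy:}} While some pending item is due, open a bin and go through the pending items by deadline, adding each one for which there is still room.
\end{quote}

Holding costs without deadlines appear in \emph{bin packing with delays}, introduced by Azar, Emek, van Stee, and Vainstein~\cite{azar}. There, each item has its own delay function. Their algorithm packs everything that is pending whenever the accumulated delay reaches a threshold. Epstein~\cite{epstein} tuned the threshold and improved the ratio from $3.951$ to $3.1551$. The lower bound recorded in~\cite{epstein} is $2$, inherited from TCP acknowledgment~\cite{dooly}.

\subsection{Our Contributions}

We propose \emph{Metered-Thrifty}. It uses a cost threshold as in~\cite{dooly,azar,epstein}, but each time the threshold is reached, it packs at most two bins instead of emptying the warehouse. The bins are filled by the scan of~\cite{chhy}. That two such bins do the work of one fractional bin is the idea behind Discrete-Greedy~\cite{aminian}. All our upper bounds are for ordered inputs, and all our lower bounds use ordered inputs.

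\paragraph{General storage costs.}
Our main result, Theorem~\ref{thm:main}, is that Metered-Thrifty is $(3+\sqrt5)/2$-competitive for every $h$, and that no deterministic algorithm does better under the flat rent. The lower bound uses a common deadline and footprints that are not proportional to sizes.

The lower bound is the harder half. For each offline bin, the adversary must extract two online bins \emph{and} a full rent-or-buy wait. An algorithm can try to escape by sending an urgent small item early, together with a large item that needs a bin anyway. Our adversary ensures that every such attempt leaves something behind, and it uses this leftover to restart the rent.

For linear holding costs, a variant of the adversary gives a deterministic lower bound of $1+\rho>2.3247$, where $\rho^3=\rho+1$ (Theorem~\ref{thm:linear}). Thus even linear costs rule out the ratio $2$. We do not close the gap between $1+\rho$ and $(3+\sqrt5)/2$ for this particular cost function.

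\paragraph{A hard storage limit.}
Under a hard limit, Metered-Thrifty is $2$-competitive (Theorem~\ref{thm:hard}). For every volume limit $0<B\le1/2$, this is optimal among deterministic algorithms, and no randomized algorithm has a ratio below $2-1/\lfloor1/B\rfloor$.

\paragraph{A limit on the online algorithm only.}
In bounded-space bin packing, it is customary to compare against an unrestricted optimum. Let $\Pi\approx1.691$ be the harmonic constant. Under this convention, as the volume limit grows, the optimal deterministic ratio tends to $1+\Pi$ with free storage and to $1+(\Pi+\sqrt{\Pi^2+4})/2\approx3.155$ with the flat rent (Theorem~\ref{thm:private}). No finite limit allows a smaller ratio. In particular, unlimited storage is essential to the guarantees of~\cite{aminian,chhy}.

\subsection{Other Related Work}

The constant $\Pi$ is the limiting optimal ratio for classical bounded-space bin packing~\cite{lee}, also when repacking is allowed~\cite{galambos}. Section~\ref{sec:private} uses the weights and item sizes of that theory. Chiang, Hon, Iwama, and Yang~\cite{chiy} study deadlines when items must be assigned to bins on arrival. We borrow their device of finishing an input with tiny urgent items that only the offline solution can accommodate for free.

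Choosing item sizes by adaptive bisection, as we do in Section~\ref{sec:adversary}, is an established technique; see Balogh et al.~\cite{balogh}. The number $(3+\sqrt5)/2$ also appears as an upper bound in the work of Lu, Ren, and Liu~\cite{lu}, for a different objective that charges each bin for its longest wait.

\section{The Proposed Algorithm}

Define the \emph{priority order} by sorting items by nondecreasing deadline, then by nonincreasing density, and then by position in the input. On an ordered input, densities are nonincreasing along this order. The algorithm has a parameter $\theta>0$. It keeps a \emph{meter} showing the storage cost paid since its last dispatch, or since the start if there has been none.

\begin{quote}
\textbf{\emph{Metered-Thrifty:}} At any time $t$, perform a \emph{dispatch} as long as (i) a pending item has deadline $t$, or (ii) the pending footprint $F$ has $h(F)=\infty$, or (iii) the meter shows $\theta$. A dispatch consists of three steps.
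\begin{enumerate}
\item Go through the pending items in priority order, and put into a new bin each one that still fits.
\item If any item remains pending, fill a second bin in the same way.
\item Reset the meter to zero.
\end{enumerate}
\end{quote}

Every dispatch packs at least one item, and all deadlines are met. If there are $N$ dispatches, the total storage cost is at most $\theta N$. The next lemma is the only property of the scan that we need.

\begin{lemma}\label{lem:prefix}
Let $P$ be a prefix of the priority order. A dispatch either packs all pending items of $P$, or packs items of $P$ of volume greater than $1$. A dispatch with two bins packs volume greater than $1$.
\end{lemma}
\begin{proof}
Suppose that the first bin does not take all pending items of $P$, and let $q\in P$ be the first item it skips. The pending items before $q$ are in the first bin, and together with $q$ they have volume greater than $1$. The second bin starts with $q$. This proves the first claim. The same argument, with $P$ equal to the whole input, proves the second.
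\end{proof}

\begin{lemma}\label{lem:count}
Suppose that an optimal solution for an ordered input uses $k$ bins and pays storage cost $S$. Then $N\le k+S/\theta$. This remains true if the algorithm packs additional bins between dispatches without resetting the meter.
\end{lemma}
\begin{proof}
Number all items $1,\dots,n$ in priority order. Let $X_j$ and $Y_j$ be the pending volumes among the first $j$ items for the algorithm and for the optimal solution, respectively. At each time, we process first the arrivals, then the optimal bins, and then the algorithm's bins.

Keep an integer $u$, initially $0$. Each optimal bin increases $u$ by $1$, and each dispatch replaces $u$ by $\max\{u-1,0\}$. We claim that
\begin{equation}\label{eq:dom}
X_j\le Y_j+u\qquad\text{for all }j.
\end{equation}
An arrival changes $X_j$ and $Y_j$ equally. An optimal bin lowers $Y_j$ by at most $1$. By Lemma~\ref{lem:prefix}, a dispatch either makes $X_j$ zero or lowers it by more than $1$. An additional bin can only lower $X_j$. Each step therefore preserves~\eqref{eq:dom}.

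At most $k$ dispatches begin with $u>0$. Consider a dispatch at time $t$ that begins with $u=0$. Since $u$ never decreases between dispatches, it has been zero since the previous dispatch, or since the start. Let $g_1\ge\dots\ge g_n$ be the densities, and let $g_{n+1}=0$. Throughout this period, the pending footprints satisfy
\[
F_{\mathrm{alg}}=\sum_{j=1}^n(g_j-g_{j+1})X_j\le\sum_{j=1}^n(g_j-g_{j+1})Y_j=F_{\mathrm{opt}}.
\]
The optimal cost is finite, so condition (ii) does not hold. The items with deadline at most $t$ form a prefix, and the optimal solution has packed all of them. By~\eqref{eq:dom}, so has the algorithm, and condition (i) does not hold either.

Hence the algorithm has paid $\theta$ for storage during this period. Since $h$ is nondecreasing, the optimal solution has paid at least as much. These periods do not overlap, so at most $S/\theta$ dispatches begin with $u=0$.
\end{proof}

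\section{Performance Analysis}

We treat the three settings in turn and leave the main result for last. Throughout, $k$ and $S$ are as in Lemma~\ref{lem:count}, so $\OPT(I)=k+S$.

The input has volume at most $k$. By Lemma~\ref{lem:prefix}, at most $k$ dispatches use a second bin. Thus
\begin{equation}\label{eq:bins}
\text{Metered-Thrifty uses at most $N+k$ bins.}
\end{equation}
For $b>0$, define
\begin{equation}\label{eq:R}
\theta_b=\frac{\sqrt{b^2+4}-b}{2},\qquad
R(b)=1+b+\theta_b=1+\frac1{\theta_b}=1+\frac{b+\sqrt{b^2+4}}2 .
\end{equation}
In particular, $R(1)=(3+\sqrt5)/2$.

\subsection{A Hard Storage Limit}

\begin{theorem}\label{thm:hard}
Under any hard limit, Metered-Thrifty is $2$-competitive on ordered inputs. Under a volume limit $0<B\le1/2$, no deterministic algorithm has a ratio below $2$, and no randomized algorithm has a ratio below $2-1/\lfloor1/B\rfloor$.
\end{theorem}
\begin{proof}
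Neither the algorithm nor the optimal solution pays for storage. Lemma~\ref{lem:count} gives $N\le k$, so the upper bound follows from~\eqref{eq:bins}.

For the lower bounds, let $M=\lfloor1/B\rfloor\ge2$ and $\gamma_i=B(3M)^{-i}$ for $i\ge0$. The input has $n$ rounds. Round $i$ starts at time $t_i$, where $t_1=0$, and it depends on an index $J=J_i\in\{1,\dots,M\}$.
\begin{itemize}
\item At time $t_i$, items $p_1,\dots,p_M$ arrive. Item $p_j$ has size $s_j=B-2(M+1-j)\gamma_i$ and deadline $t_i+j$. One more item arrives, with size $1+\gamma_i-\sum_js_j$ and deadline $t_i$.
\item At time $t_i+1/2$, an item $z$ arrives, with size $B-\gamma_i-s_J$ and deadline $t_i+J$.
\item We set $t_{i+1}=t_i+J$.
\end{itemize}
All sizes lie in $(0,1]$, since $\gamma_i<B/3\le s_j\le B-2\gamma_i$ and $MB\le1$.

An offline solution stores $p_J$ and $z$ until time $t_{i+1}$. Their volume is $B-\gamma_i$. At time $t_i$, it packs the other new items together with the two items stored from the previous round, if any. Since $\gamma_0=B$, in every round this bin has load
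\[
(1+\gamma_i-s_J)+(B-\gamma_{i-1})\le1+(2M+1)\gamma_i-\gamma_{i-1}\le1 .
\]
Hence $\OPT\le n+1$.

Now consider an online algorithm of finite cost. It must pack a bin at time $t_i$. If it packs only one, it keeps some $p_j$, because the new items have volume $1+\gamma_i$. Let $j$ be the smallest such index; it is determined before anything about $J$ is revealed. If $j<J$, then $p_j$ is due before $t_{i+1}$. If $j>J$, then $p_j$ and $z$ have volume at least $B+\gamma_i$ and cannot both be stored. So the algorithm packs at least two bins during $[t_i,t_{i+1})$ unless $j=J$.

Against a deterministic algorithm, choose $J\ne j$ whenever $j$ is defined. The cost is at least $2n$. Against a randomized algorithm, choose the indices $J_i$ independently and uniformly. The expected cost is at least $(2-1/M)n$, so some fixed input has at least this expected cost. Letting $n\to\infty$ proves both bounds.
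\end{proof}

\subsection{A Limit on the Online Algorithm Only}\label{sec:private}

In this subsection, both solutions pay for storage according to $h$. In addition, the online algorithm must have pending volume at most $B$ after its packing decisions at each time.

Let $q_1=2$ and $q_{i+1}=q_i(q_i-1)+1$. Then $\sum_{i\le r}1/q_i<1$ for every $r$. Put
\[
\Pi_r=\sum_{i\le r}\frac1{q_i-1},\qquad \Pi=\lim_{r\to\infty}\Pi_r\approx1.691.
\]
We use the harmonic weight bound of Lee and Lee~\cite{lee} in its limiting form: if positive sizes $s_1,\dots,s_\ell$ sum to at most $1$, then $\sum_i1/\lfloor1/s_i\rfloor\le\Pi$.

\begin{theorem}\label{thm:private}
Suppose that only the online algorithm has a finite volume limit $B$.
\begin{enumerate}
\item[(a)] Let $B\ge2$, $m=\lfloor B\rfloor$, and $b=\Pi m/(m-1)$. There is a deterministic algorithm that is $R(b)$-competitive on ordered inputs for every $h$, and $(1+b)$-competitive with free storage.
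\item[(b)] With free storage, no randomized algorithm has a ratio below $1+\Pi$. With the flat rent, no deterministic algorithm has a ratio below $R(\Pi)$ on ordered inputs.
\end{enumerate}
The bounds in (a) and (b) meet as $B\to\infty$.
\end{theorem}
\begin{proof}
(a) For $1\le j<m$, an item with size in $(1/(j+1),1/j]$ has class $j$ and weight $1/j$. An item of size $s\le1/m$ has class $m$ and weight $sm/(m-1)$. The weight of an item is at least its size. By the harmonic weight bound, each bin has weight at most $b$.

If the pending volume exceeds $B$, then some class has pending volume greater than $1$. From this class we can fill a bin of weight at least $1$. For a class $j<m$, take $j$ items. For class $m$, fill the bin greedily to a load above $1-1/m$.

Run Metered-Thrifty with $\theta=\theta_b$. At each time, after any dispatches, pack such additional bins until the limit is met. They never empty the warehouse, so the storage cost is still at most $\theta N$. Each additional bin and each two-bin dispatch packs weight at least $1$. The algorithm therefore uses at most $N+bk$ bins. By Lemma~\ref{lem:count}, its cost is at most
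\[
(1+\theta)N+bk\le(1+b+\theta)k+(1+1/\theta)S=R(b)\,\OPT(I).
\]
With free storage, we may take all footprints to be zero, and the cost is at most $N+bk\le(1+b)k$.

(b) Fix $r$, and choose $\varepsilon>0$ such that $\sigma=1-\sum_{i\le r}(1/q_i+\varepsilon)$ is positive. At each time $i=1,\dots,r$, release $n$ items of size $1/q_i+\varepsilon$, footprint $0$, and deadline $D=n^2+r+2$. The algorithm must pack all but $Bq_i$ of them at time $i$, with at most $q_i-1$ in a bin. So far it has used at least $n\Pi_r-2rB$ bins. The offline solution instead stores $n$ \emph{groups}, each consisting of one item of every size.

With free storage, finish with $n$ items of size $\sigma$ and footprint $0$. They arrive at times $r+1,\dots,r+n$, and each is due on arrival. The algorithm needs $n$ more bins, whereas the offline solution sends one group with each of these items and pays $n$ in total. This input is fixed in advance. Letting $n\to\infty$ and then $r\to\infty$ gives the bound $1+\Pi$.

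With the flat rent, put $\theta=\theta_{\Pi_r}$ and $R=R(\Pi_r)$, and play rounds starting at time $r+1$. A round begins with the release of an item of size $\sigma/n^2$, footprint $2$, and deadline $D$. It ends when the algorithm packs that item, and the next round begins $1/n^2$ later. A round of duration $w$ costs the algorithm at least $1+w$. Call it \emph{long} if $w\ge\theta$ and \emph{short} otherwise. Stop after $n$ long rounds, after $n^2$ rounds, or when the next round would not begin before $D$, whichever comes first.

Let $W$ be the total duration of the short rounds. At the start of each long round, the offline solution sends one group with all pending items of footprint $2$. It sends the remaining groups, and any such items left, when the last round ends. Thus $\OPT\le n+W+1$.

A short round has $1+w\ge Rw$ by~\eqref{eq:R}. If there are $n$ long rounds, the algorithm pays at least
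\[
n\Pi_r-2rB+(1+\theta)n+RW=R(n+W)-2rB .
\]
Otherwise, the number of rounds or their total duration is at least $n^2$, so the algorithm pays at least $\max\{n^2,RW\}$. In both cases the ratio is at least $R-o(1)$ as $n\to\infty$. Now let $r\to\infty$.
\end{proof}

\subsection{General Storage Costs}

We return to the setting in which both solutions obey the same rules. The last construction does not carry over, because an algorithm without a volume limit can keep the groups and send them with the urgent items, as the offline solution does. We need large items that the offline solution can use in this way, but from which the algorithm gains nothing, whether it keeps them or not. Section~\ref{sec:adversary} constructs them and proves the following lemma.

\begin{lemma}\label{lem:adversary}
Consider the flat rent. For every deterministic algorithm $\A$ and every integer $n\ge1$, there is an input $I$ with a common deadline such that $\A(I)\ge n$ and $\A(I)\ge R(1)\,\OPT(I)-9$.
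\end{lemma}

\begin{theorem}\label{thm:main}
For every cost function $h$, Metered-Thrifty with $\theta=(\sqrt5-1)/2$ is $(3+\sqrt5)/2$-competitive on ordered inputs. Under the flat rent, no deterministic algorithm has a smaller ratio, even on inputs with a common deadline.
\end{theorem}
\begin{proof}
Here $\theta=\theta_1$. By~\eqref{eq:bins} and Lemma~\ref{lem:count}, the algorithm pays at most
\[
(1+\theta)N+k\le(2+\theta)k+(1+1/\theta)S=R(1)\,\OPT(I).
\]
Conversely, Lemma~\ref{lem:adversary} gives inputs with $\A(I)/\OPT(I)\ge R(1)\,n/(n+9)$ for every $n$.
\end{proof}

\begin{remark}
If $h(F)=F$ and all footprints are positive, the meter alone ensures that every item is eventually packed. The upper bound then holds without deadlines, by the same proof. For bin packing with delays in which each item has a known constant delay rate, this improves the ratio $3.1551$ of~\cite{epstein} to $(3+\sqrt5)/2$.
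\end{remark}

\section{The Adversary for General Storage Costs}\label{sec:adversary}

Fix a deterministic algorithm $\A$ and an integer $n\ge1$. Until Section~\ref{sec:linear}, we use the flat rent and write $\theta=\theta_1$, $R=R(1)$, and $\delta=1/n$. All items have deadline $D=n+2$.

\subsection{The Construction}

\paragraph{Sizes.}
Let $U=2^{n+1}$. For each integer \emph{level} $\ell\in[0,U]$, put $\varepsilon_\ell=(3n)^{\ell-U-1}\le1/3$. A \emph{small} item of level $\ell$ has size $\varepsilon_\ell$, and a \emph{large} item of level $\ell$ has size $1-\varepsilon_\ell$. The input will contain at most $3n$ small items. Consequently:
\begin{itemize}
\item No two large items fit together.
\item A large item does not fit with any small item of higher level.
\item A large item fits with all small items of lower level at once.
\end{itemize}
A bin without a large item is called \emph{plain}.

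\paragraph{Epochs and rounds.}
The input is divided into \emph{epochs}, each made of one or more \emph{rounds}. The adversary keeps two levels, initially $\mathit{lo}=0$ and $\mathit{hi}=U$. During an epoch, it puts $\mathit{mid}=(\mathit{lo}+\mathit{hi})/2$ and uses four kinds of items.

\begin{center}
\begin{tabular}{llll}
item & type & level & footprint\\ \hline
crate & large & $\mathit{mid}$ & $0$\\
alarm & small & $\mathit{lo}+1$ & $2$\\
residue & small & $\mathit{mid}+1$ & $1/n$\\
push & small & $\mathit{lo}+1$ & $1$
\end{tabular}
\end{center}

One crate is released at the start of each epoch, simultaneously with the start of its first round. A round proceeds as follows.
\begin{enumerate}
\item At its start, an alarm and a residue are released.
\item The round ends at the first time, at or after its start, at which $\A$ packs a plain bin.
\item If $\A$ packs this round's alarm with the epoch's crate at some time $t$, and the round has not ended before $t+\delta$, then a push is released at time $t+\delta$. We then call the round \emph{pushed}.
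\end{enumerate}
A round of duration $w$ is \emph{long} if $w\ge\theta$ and \emph{short} otherwise. An epoch ends with its first long round. If that round is pushed, the adversary sets $\mathit{hi}\leftarrow\mathit{mid}$. Otherwise, it sets $\mathit{lo}\leftarrow\mathit{mid}$.

The first round starts at time $0$, and each later round starts $\delta$ after the previous one ends. The input stops after $n$ rounds, or earlier if the next round would not start before $D$. The last epoch may be unfinished. There are at most $n$ epochs, so in each of them $\mathit{hi}-\mathit{lo}$ is a power of two and at least $4$. In particular,
\[
\mathit{lo}+1<\mathit{mid}<\mathit{mid}+1<\mathit{hi}.
\]

Let $E$ be the number of long rounds, and let $W$ be the total duration of the short rounds.

\subsection{Details of the Costs}

\subsubsection{The online cost}

\begin{itemize}
\item \textbf{Invariant 1:} Just before an epoch starts, every large item pending for $\A$ has level at most $\mathit{lo}$.
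\end{itemize}
This holds initially. If an epoch ends with a pushed round, then $\A$ has packed its crate. Otherwise, $\mathit{lo}$ is raised to the level of that crate. In both cases the invariant is preserved.

\begin{lemma}\label{lem:online}
Every round ends by time $D$. Moreover, $\A(I)\ge n$ and $\A(I)\ge R(E+W)-1$.
\end{lemma}
\begin{proof}
Consider a round. By Invariant~1, its residue fits with no large item available to $\A$, so it can only be packed in a plain bin. Hence the round ends by time $D$, and the residue is pending until the round ends.

The only available large item that fits with the alarm is the epoch's crate. So the alarm is also pending until the round ends, unless it leaves with the crate at some time $t$. In that case, if the round lasts until $t+\delta$, a push arrives. The crate is gone, so the push can only be packed in a plain bin. The push and the residue have total footprint greater than $1$. Thus $\A$ pays rent at least $w-\delta$ in a round of duration $w$.

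Each round contains its own plain bin, and each of the at least $E$ crates needs a further bin. Therefore
\[
\A(I)\ \ge\ E+\sum_{\text{rounds}}(1+w-\delta)\ \ge\ (2+\theta)E+(1+1/\theta)W-1\ =\ R(E+W)-1 .
\]
If there are $n$ rounds, then $\A$ uses at least $n$ bins. Otherwise, the rounds have total duration at least $D-n\delta=n+1$, and $\A$ pays rent at least $n$.
\end{proof}

\subsubsection{The offline cost}

The offline solution packs one bin at the start of each long round, just after the arrivals at that time. It maintains the following property.
\begin{itemize}
\item \textbf{Invariant 2:} Between epochs, the offline solution holds at most one large item, called the \emph{spare}, and the spare has level $\mathit{hi}$. Every residue it holds has level below $\mathit{hi}$. Every other small item it holds has level at most $\mathit{lo}+1$.
\end{itemize}
This holds initially. The small items released during an epoch satisfy the same level bounds. The bin packed for the epoch depends on its long round.

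\paragraph{Case 1: the long round is not pushed.}
Pack the epoch's crate with all pending alarms and pushes. They fit because $\mathit{lo}+1<\mathit{mid}$. Only residues and the spare remain. Their total footprint is at most $1$, so no rent is paid during this round. The level $\mathit{hi}$ does not change, so Invariant~2 is preserved.

\paragraph{Case 2: the long round is pushed.}
Pack all pending small items, together with the spare if there is one. They fit because all these small items have level below $\mathit{hi}$. The epoch's crate becomes the new spare, and its level is the new value of $\mathit{hi}$. For the rest of the round, the solution holds only this crate and, once it arrives, the push. Their total footprint is at most $1$, so again no rent is paid. Invariant~2 is preserved.

\medskip
When the last round ends, at most two more bins finish the solution. One takes the spare and all small items, and the other takes the crate of an unfinished epoch. Rent is paid only during short rounds and during the gaps between rounds, and the gaps have total length at most $1$. Hence
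\[
\OPT(I)\le E+W+3 .
\]
With Lemma~\ref{lem:online}, this gives $\A(I)\ge R\,\OPT(I)-3R-1\ge R\,\OPT(I)-9$. This proves Lemma~\ref{lem:adversary}.

\subsection{Linear Holding Costs}\label{sec:linear}

Under the flat rent, the offline solution pays at the same rate in a short round however much it holds. This fails for linear costs, but a weaker form of the argument survives.

\begin{theorem}\label{thm:linear}
Let $\rho\approx1.3247$ be the real root of $\rho^3=\rho+1$. Under linear holding costs, no deterministic algorithm has a ratio below $1+\rho$, even on inputs with a common deadline.
\end{theorem}
\begin{proof}
We keep the sizes, levels, epochs, deadline, and stopping rule above. We now put
\[
R=1+\rho,\qquad\theta=1/\rho,\qquad\omega=\rho-1,\qquad K_j=(2n^2)^j,\qquad\delta=1/(2nK_n).
\]
Crates have footprint $0$, residues have footprint $1$, and the alarm of round $j$ has footprint $K_j$, where rounds are numbered across the whole input. There are no pushes. Apart from the alarm of round $j$, the items released up to that round have total footprint at most $2nK_{j-1}=K_j/n$.

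Let $w$ now denote the holding cost that $\A$ pays for a round's alarm. There are three kinds of rounds.
\begin{enumerate}
\item The alarm is packed in a plain bin. The round ends at that time. It is long if $w\ge\theta$ and short otherwise.
\item The alarm is packed with the epoch's crate, and $w<\omega$. The round ends at that time and is short.
\item The alarm is packed with the epoch's crate, and $w\ge\omega$. The round ends once its residue has also been packed. It is long and counts as pushed.
\end{enumerate}
Invariant~1 holds as before, so these cases are exhaustive, and every round of kind~1 or~3 contains a plain bin. Every round contains some bin, and $\A$ pays at a rate of at least $1$ throughout each round. The stopping rule therefore again gives $\A(I)\ge n$.

Let $E$ be the number of long rounds, and let $W$ be the sum of $w$ over the short rounds. Use the same offline solution as before. It pays holding cost at most $(1+1/n)w$ in a short round, at most $w/n$ in a long round of kind~1, and nothing in a round of kind~3. The gaps cost at most $n\delta\cdot2K_n=1$ in total. The values $w$ sum to at most $\A(I)$, so
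\begin{equation}\label{eq:linear}
\OPT(I)\le E+W+3+\A(I)/n .
\end{equation}

It remains to bound $\A(I)$ from below. A short round of kind~1 costs at least $1+w\ge Rw$. Consider the other costs of a finished epoch, including the bin of its crate.

If the epoch ends with a round of kind~3, then it has no round of kind~2, and these costs are at least $2+\omega=R$. Otherwise, it ends with a round of kind~1 and has at most one round of kind~2. Let $v<\omega$ be the value of $w$ in the round of kind~2, or let $v=0$ if there is none. These costs are then at least $2+\theta+v$. Since $1+1/\rho=\rho^2$, we have
\[
2+\theta-R=\rho^2-\rho=\rho\,\omega\ge\rho\,v ,
\]
which is equivalent to $2+\theta+v\ge R(1+v)$.

An unfinished epoch has at most one round of kind~2, and this round contributes less than $R\omega<1$ to $RW$. Summing gives $\A(I)\ge R(E+W)-1$. Together with~\eqref{eq:linear} and $\A(I)\ge n$, this shows that $\OPT(I)/\A(I)\le1/R+5/n$. Letting $n\to\infty$ completes the proof.
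\end{proof}

\section{Conclusion}

On ordered inputs, Thrifty-Greedy needs only a meter and a second bin to cope with any storage cost function. The resulting ratio $(3+\sqrt5)/2$ is the best deterministic guarantee that holds for all such functions. The following questions are not settled here.
\begin{itemize}
\item For linear holding costs on ordered inputs, the optimal deterministic ratio lies between $1+\rho$ and $(3+\sqrt5)/2$. What is its value?
\item The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:linear} use footprints that are not proportional to sizes. Is the ratio $2$ attainable for every $h$ when storage is measured by volume?
\item Lemma~\ref{lem:count} needs one priority order to serve both deadlines and storage. What is the optimal ratio when the two conflict?
\end{itemize}

\section*{AI Methodology}

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

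\end{document}
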